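# Lower bounds on aggregation for integer programming with resource augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkop, Chen, Chen, Jansen and Zhang solve an integer program (IP) with $m$ constraints up to an additive violation of $\varepsilon\Delta$ and with no loss in the objective, where $\Delta$ is the largest absolute entry of the constraint matrix. They relax all variables and keep $(m/\varepsilon)^{O(m)}$ sums of variables integral. The number of these sums makes their running time doubly exponential. We study how far it can be reduced.

We consider relaxations that are chosen independently of the objective function. They consist of $M$ linear inequalities and an arbitrary condition on $k$ real linear forms, called aggregates. For $0<\varepsilon<1/2$, let $p$ be the largest prime below $1/\varepsilon$. For every $m\ge2$ we construct an IP on which the above guarantee forces $k>p^{m/2-1}/3$ or $M\ge 2^{p^{m-1}-1}$. On this IP, $O(p)^{m/2}$ aggregates suffice. For $1/2\le\varepsilon\le\sqrt{m/320}$, the same lower bound holds with $p=2$ and with $\lfloor m/(160\varepsilon^2)\rfloor$ in place of $m$.

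For programs whose blocks choose vectors from finite sets, a single linking constraint and constant $\varepsilon$ can already force exponentially many aggregates in the block dimension, unless $M$ is exponential in the number of blocks. In contrast, $O(s^6/\varepsilon^3)$ aggregates suffice for $s$ nonnegative linking constraints with multiplicative violation $1\pm\varepsilon$. The lower bounds are unconditional. They concern relaxations and do not bound the running time of arbitrary algorithms.

**Keywords:** Lower bounds, Resource augmentation, Integer programs, Mixed-integer relaxations

## 1 Introduction

We consider integer programs of the form
$$\min\{\mathbf w\mathbf x : H\mathbf x=\mathbf b,\ \mathbf l\le\mathbf x\le\mathbf u,\ \mathbf x\in\mathbb Z^n\},\tag{1}$$
where $H\in\mathbb Z^{m\times n}$, the other data are integer vectors, and $\Delta=\|H\|_\infty$. Two classical cases are tractable. A mixed-integer program (MIP) with $k$ integer variables can be solved in $k^{O(k)}\cdot\mathrm{poly}(|I|)$ time, where $|I|$ is the input length [17, 14]. For constant $m$, IP (1) can be solved in pseudo-polynomial time [20, 7].

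Brinkop, Chen, Chen, Jansen and Zhang [2] used the first result to remove the dependence on $\Delta$ from the second, at the price of resource augmentation. Call an integer vector $\mathbf x$ with $\mathbf l\le\mathbf x\le\mathbf u$ *$\varepsilon$-feasible* if $\|H\mathbf x-\mathbf b\|_\infty\le\varepsilon\Delta$. Their algorithm finds an $\varepsilon$-feasible vector whose value is at most the optimum of (1), in time $2^{(m/\varepsilon)^{O(m)}}\cdot\mathrm{poly}(|I|)$. It groups similar columns, requires only the sum of the variables in each group to be integral, solves the resulting MIP, and rounds.

They apply the same method to block programs
$$\min\Big\{\mathbf w\mathbf x:\ \sum_{i=1}^nD^i\mathbf x^i=\mathbf b,\ \ \mathbf x^i\in\mathcal P^i\ \text{ for } 1\le i\le n\Big\},\tag{2}$$
where $D^i\in\mathbb Q^{s\times t}$ and $\mathcal P^i\subseteq\{-\kappa,\dots,\kappa\}^t$. Here $\Delta=\max_i\|D^i\|_\infty$, and only the $s$ linking constraints may be violated. For nonnegative $n$-fold IPs they obtain a multiplicative violation of $1\pm\varepsilon$.

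In each case the number of integral sums determines the running time. Grouping similar columns is only one way to choose these sums. Overlapping sums can reduce their number to about its square root [1, 19], and general linear forms or cutting planes might save much more. With $\mathrm{poly}(m/\varepsilon)$ integer variables, for example, the method would run in singly exponential time. We show that this is impossible for additive violation and possible for multiplicative violation.

### 1.1 Our contribution

We work in the following model.

**Definition.** Let $X\subseteq\mathbb R^n$ be the set of feasible solutions of a program. A *relaxation with $k$ aggregates and $M$ inequalities* is a set
$$R=\{\mathbf x\in Q: W\mathbf x\in Y\}\supseteq X,$$
where $W\in\mathbb R^{k\times n}$, the set $Y\subseteq\mathbb R^k$ is arbitrary, and $Q\subseteq\mathbb R^n$ is described by $M$ linear inequalities. The relaxation is *$\varepsilon$-accurate* if for every integer objective $\mathbf w$ and every $\mathbf x\in R$ there is an $\varepsilon$-feasible $\tilde{\mathbf x}$ with $\mathbf w\tilde{\mathbf x}\le\mathbf w\mathbf x$.

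The proof of [2, Theorem 1] constructs an $\varepsilon$-accurate relaxation in which $Q$ is the LP relaxation, $Y=\mathbb Z^k$, and $k=O(m/\varepsilon)^m$. The definition also covers arbitrary cuts. It covers any further variables and constraints, linear or not, that interact with $\mathbf x$ only through $W\mathbf x$. The relaxation may depend on $H,\mathbf b,\mathbf l,\mathbf u$ in any way, and the rounding need not be efficient.

As in [2], the relaxation may not depend on $\mathbf w$. Otherwise the single cut $\mathbf w\mathbf x\ge\mathsf{OPT}$ would suffice.

Our first result concerns IPs with few constraints.

**Theorem 1.** *Let $m\ge2$, and let $\varepsilon,p,d$ satisfy one of the following:*

- *(a) $p$ is a prime, $0\le\varepsilon<1/p$, and $d=m$;*
- *(b) $p=2$, $\ 1/2\le\varepsilon\le\sqrt{m/320}$, and $d=\lfloor m/(160\varepsilon^2)\rfloor$.*

*Then there is a feasible system of the form (1), with $m$ constraints, at most $mp^d$ variables and $\Delta=p$, for which every $\varepsilon$-accurate relaxation satisfies*
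$$k>\tfrac13\,p^{d/2-1}\qquad\text{or}\qquad M\ge 2^{\,p^{d-1}-1}.$$

For $0<\varepsilon<1/2$, Bertrand's postulate lets us take $p\ge1/(2\varepsilon)$ in (a). When $m\ge5$, the LP relaxation has too few inequalities for the second alternative. So for $m\ge5$ and $0<\varepsilon\le1/m$, the number of aggregates needed on top of the LP relaxation is $(1/\varepsilon)^{\Theta(m)}$ in the worst case. In this range, the count in [2] is optimal up to the constant in the exponent. Cuts do not help unless there are doubly exponentially many.

On these instances the exponent is nearly exact. Paat, Schlöter and Weismantel [19, Theorem 2] showed that if the columns of $H$ lie in a sumset $S+T$ of integer vectors, then the LP relaxation and $|S|+|T|$ integral aggregates describe the integer hull. Writing each entry plus $\Delta$ with two digits in base $\lceil\sqrt{2\Delta+1}\rceil$ therefore gives a $0$-accurate relaxation with $2\lceil\sqrt{2\Delta+1}\rceil^m$ aggregates. On our instances this is $O(p)^{m/2}$.

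Part (b) shows that even a large violation is expensive. By the rounding theorems of Spencer [22] and Lovász, Spencer and Vesztergombi [18], the LP relaxation alone is $O(\sqrt m)$-accurate. By (b), relaxations with $\mathrm{poly}(m)$ aggregates and $2^{\mathrm{poly}(m)}\cdot\mathrm{poly}(n)$ inequalities still need $\varepsilon=\Omega(\sqrt{m/\log m})$ in the worst case.

We then turn to block programs. As in [2], we allow a variable $z_{i,\mathbf v}$ for each block $i$ and each $\mathbf v\in\mathcal P^i$, and we set $\mathbf x^i(\mathbf z)=\sum_{\mathbf v}z_{i,\mathbf v}\mathbf v$. A *selection* is a $0/1$ vector $\mathbf z$ with exactly one $1$ in each block. Relaxations of the set of feasible selections are defined as above. Accuracy is required only for objectives of the form $\mathbf w\,\mathbf x(\mathbf z)$, so relaxations in the variables $\mathbf x$ are a special case.

**Theorem 2.** *Let $q\ge2$ and $r,\nu\ge1$ be integers, and let $\tau=q^r$. There is a feasible system of the form (2) with nonnegative data, $s=1$, $t=3r$, $\kappa=(q-1)^2$, and at most $6\tau\nu$ identical blocks with $|\mathcal P^i|=\tau$, for which every $\varepsilon$-accurate relaxation with $0\le\varepsilon\le1$ satisfies*
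$$k\ge\tau/2-2\qquad\text{or}\qquad M\ge2^\nu.$$

The parameter $\nu$ is arbitrary. Hence relaxations with $f(\kappa,t)\cdot\mathrm{poly}(n)$ inequalities need $(\kappa+1)^{\Omega(t)}$ aggregates as $t$ grows, even for one linking constraint and constant $\varepsilon$.

Exact optimization with small coefficients behaves differently. If the $D^i$ are integral, we can count the blocks that take each value of $D^i\mathbf x^i$. Fixing these counts leaves a transportation polytope, so $(2\kappa t\Delta+1)^s$ aggregates give a $0$-accurate relaxation. Thus a violation of $\varepsilon\Delta$ can require exponentially more aggregates than an exact relaxation of a program with integer entries bounded by $1/\varepsilon$.

Finally, we show that no such bound holds for the multiplicative guarantee used in [2, Theorem 2].

**Theorem 3.** *Consider (2) with $\mathbf b\ge\mathbf 0$ and $D^i\mathbf v\ge\mathbf 0$ for all $i$ and all $\mathbf v\in\mathcal P^i$. Delete every choice with $D^i\mathbf v\not\le\mathbf b$, and let $Q$ be the LP relaxation in the variables $\mathbf z$. For every $0<\varepsilon\le1$ there is a $0/1$ matrix $W$ with $k=O(s^6/\varepsilon^3)$ rows such that every $\mathbf z\in Q$ with $W\mathbf z\in\mathbb Z^k$ is a convex combination of selections satisfying*
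$$(1-\varepsilon)\mathbf b\le\sum_{i=1}^nD^i\mathbf x^i\le(1+\varepsilon)\mathbf b.$$

Here $k$ is independent of $n$, $t$ and $\kappa$. The theorem includes $0/1$ programs with $s$ nonnegative constraints.

### 1.2 Technical overview

Both lower bounds start at a feasible solution and move along the kernel of $W$. The condition $W\mathbf x\in Y$ cannot detect this move, whatever $Y$ is. We choose the move so that, for some objective, it ends at a point better than every $\varepsilon$-feasible solution. We then produce many such points whose pairwise midpoints lie in the convex hull of the feasible solutions. Each of them needs its own inequality.

For Theorem 1, the constraints express a linear system over $\mathbb F_p$. Choose a hyperplane, and fix every variable whose column lies outside it to one of its bounds. If the fixed values have the wrong residue, the remaining variables cannot correct it. We reach such a face of the box by a short kernel vector with exactly one nonzero coordinate outside the hyperplane. This vector exists when $k$ is small, because a random hyperplane samples the columns pairwise independently. To obtain a large violation, we mix several copies of the system with a Hadamard matrix.

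For Theorem 2, a block takes the values $0,1,\dots,\tau-1$ along a cycle of edges of $\operatorname{conv}\mathcal P^i$. One edge is long, and it is the sum of the short ones. If $k$ is small, the long edge of one block can be balanced by at most $k+1$ short edges of other blocks. This balance can be realized fractionally but not integrally.

For Theorem 3, a solution contains few large choices, so the vector counting their types has small $\ell_1$-norm. Polynomially many integral hash counts then force this whole vector to be integral.

#### 1.2.1 Comparison to some relevant prior works

The closest works study exact relaxations with $Y=\mathbb Z^k$. Bader, Hildebrand, Weismantel and Zenklusen [1] showed that the LP relaxations of some knapsack problems need $n/2$ integrality constraints. They also proved a square-root lower bound for the row $(1,2,\dots,n)$ when the aggregates come from an affine totally unimodular decomposition. Paat et al. [19] proved upper bounds in terms of subdeterminants. Our lower bounds allow constraint violation, arbitrary $W$ and $Y$, and cuts. To our knowledge, they are the first for the approximate relaxations of [2].

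Several tools are borrowed. The modular system is a bounded variant of Gomory's group problem [9]. The use of isotropic position to bound rank is due to Forster [8], and Lemma 4 is a variant of the leverage score reweighting of Cohen et al. [6]. The midpoint argument goes back to Jeroslow [12] and to the hiding sets of Kaibel and Weltge [13]. The use of Hadamard matrices is standard in discrepancy theory [22]. Section 3 uses the modular Gray code [16]. Section 4 combines the Kautz–Singleton construction [15] with the count of fractional variables in [2, Section 2].

### 1.3 Related work

Lower bounds on the number of integer variables in general mixed-integer extended formulations are known for matching, stable set, knapsack and other problems [10, 4, 21]. That model permits many auxiliary continuous variables, and our bounds cannot hold in it. Dynamic programming gives polynomial-size extended formulations of our instances with no integer variables. A limited number of auxiliary variables can be allowed; see the remark at the end of Section 2.

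Recent progress on exact pseudo-polynomial algorithms for (1) includes the work of Chen, Mao and Zhang [5]. Additive approximation schemes for load balancing also use relaxations with integral counts per size class; see Buchem et al. [3] and Jansen, Ohnesorge and Schumacher [11].

### 1.4 Preliminaries

**Notations.** Vectors are bold, and $[N]=\{1,\dots,N\}$. The largest absolute entry of a vector or matrix is $\|\cdot\|_\infty$. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm F}$. An equation counts as two inequalities. For an indexed family of vectors, $\operatorname{rank}(F)$ is the dimension spanned by the vectors with indices in $F$.

The first lemma puts part of any family of vectors into a balanced position.

**Lemma 4.** *Let $\mathbf f_1,\dots,\mathbf f_N\in\mathbb R^k$ be nonzero. There are a nonempty set $F\subseteq[N]$, weights $\lambda_j>0$ for $j\in F$, and a linear isomorphism $T:\operatorname{span}\{\mathbf f_j:j\in F\}\to\mathbb R^r$ such that the vectors $\mathbf v_j=\sqrt{\lambda_j}\,T\mathbf f_j$ satisfy*
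$$\sum_{j\in F}\mathbf v_j\mathbf v_j^\top=I_r\qquad\text{and}\qquad\|\mathbf v_j\|_2^2\le 2k/N\quad(j\in F).$$

*Proof.* Choose a nonempty $F$ maximizing $\xi=|F|/\operatorname{rank}(F)$. Then $\xi\ge N/k$. Identify the span of these vectors with $\mathbb R^r$, and define
$$S=\sum_{j\in F}\lambda_j\mathbf f_j\mathbf f_j^\top,\qquad\sigma_j=\lambda_j\mathbf f_j^\top S^{-1}\mathbf f_j.$$
Start with all weights equal to $1$. While some $\sigma_j$ exceeds $2/\xi$, halve the weight $\lambda_j$ of one such index. This multiplies $\det S$ by $1-\sigma_j/2\le e^{-1/\xi}$.

We show that the process stops. After $h$ steps, write $\lambda_j=2^{-h_j}$, so that $\sum_jh_j=h$. Choose a basis $J\subseteq F$ greedily, in nondecreasing order of $h_j$. For every integer $i\ge0$, the maximality of $\xi$ gives
$$|\{j\in J:h_j\le i\}|=\operatorname{rank}\{j\in F:h_j\le i\}\ge|\{j\in F:h_j\le i\}|/\xi.$$
Subtracting this from $|J|=|F|/\xi$ and summing over $i$ yields $\sum_{j\in J}h_j\le h/\xi$.

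By the Cauchy–Binet formula, $\det S\ge c_0\,2^{-h/\xi}$, where $c_0>0$ is the smallest squared determinant of a basis in $F$. On the other hand, $\det S\le c_1e^{-h/\xi}$, where $c_1$ is its initial value. Since $e>2$, the number of steps is bounded.

At the end take $T=S^{-1/2}$. Then $\sum_j\mathbf v_j\mathbf v_j^\top=I_r$ and $\|\mathbf v_j\|_2^2=\sigma_j\le2/\xi\le2k/N$. ∎

The next lemma supplies the short kernel vectors.

**Lemma 5.** *Let $\mathbf f_1,\dots,\mathbf f_N\in\mathbb R^k$ and $0<\rho<1$. Let $B\subseteq[N]$ be a random set for which the events $j\in B$ are pairwise independent and have probability $\rho$. If $8k^2\le\rho N$, then there are an outcome $B$, an index $j_0\notin B$, and a vector $\mathbf g\in[-1,1]^N$ supported on $B\cup\{j_0\}$ such that*
$$g_{j_0}=1\qquad\text{and}\qquad\sum_jg_j\mathbf f_j=\mathbf 0.$$

*Proof.* If some $\mathbf f_{j_0}$ is zero, take the corresponding unit vector and any outcome that omits $j_0$. Otherwise apply Lemma 4, and let $j_0\in F$ have the largest weight. Put
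$$Z=\sum_{j\in F}(\mathbb 1[j\in B]-\rho)\,\mathbf v_j\mathbf v_j^\top.$$
We have $\sum_{j\in F}\|\mathbf v_j\|_2^2=r\le k$. By pairwise independence,
$$\mathbb E\|Z\|_{\mathrm F}^2=\rho(1-\rho)\sum_{j\in F}\|\mathbf v_j\|_2^4\le\rho(1-\rho)\frac{2k^2}{N}\le(1-\rho)\frac{\rho^2}{4}.$$
Since $\Pr[j_0\notin B]=1-\rho$, some outcome has both $j_0\notin B$ and $\|Z\|_{\mathrm F}\le\rho/2$.

For this outcome, all eigenvalues of $G=\sum_{j\in B\cap F}\mathbf v_j\mathbf v_j^\top=\rho I_r+Z$ are at least $\rho/2$. Hence
$$\mathbf v_{j_0}=\sum_{j\in B\cap F}c_j\mathbf v_j,\qquad\text{where}\quad c_j=\mathbf v_j^\top G^{-1}\mathbf v_{j_0}\quad\text{and}\quad|c_j|\le\frac2\rho\cdot\frac{2k}N\le1.$$
Set $g_{j_0}=1$, set $g_j=-c_j\sqrt{\lambda_j/\lambda_{j_0}}$ for $j\in B\cap F$, and let all other entries be zero. ∎

## 2 Lower bounds for IPs with few constraints - Proof of Theorem 1

The proof has four steps, which treat cases (a) and (b) together.

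**Step 1: Construct the system.**

We choose a $d$-dimensional subspace $C\subseteq\mathbb F_p^\ell$ and a number of copies $c$.

- In case (a), let $\ell=m$, $C=\mathbb F_p^m$ and $c=1$.
- In case (b), let $\ell=2d$, and choose $C$ so that each of its nonzero vectors has more than $\ell/10$ nonzero entries. Let $c$ be the power of two with $40\varepsilon^2\le c<80\varepsilon^2$.

The subspace in (b) exists by the Gilbert–Varshamov argument. There are at most $2^{0.47\ell}<2^d$ nonzero binary vectors of weight at most $\ell/10$. Each lies in the kernel of a random binary $d\times\ell$ matrix with probability $2^{-d}$. So some kernel avoids them all, and its dimension is at least $d$.

Take one nonzero vector from each one-dimensional subspace of $C$. Write these vectors as $\mathbf a_1,\dots,\mathbf a_N\in\{0,\dots,p-1\}^\ell$, where $N=(p^d-1)/(p-1)\ge p^{d-1}$, and let $A$ be the matrix with these columns. Let $U=5p+1$. Let $\Gamma\in\{\pm1\}^{c\times c}$ be a Hadamard matrix, so that $\Gamma^\top\Gamma=cI_c$. The system is
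$$\begin{aligned}&\sum_{i=1}^c\Gamma_{hi}\,(A\mathbf x^i-p\,\mathbf y^i)=\mathbf 0&&(h\in[c]),\\&\mathbf x^i\in\{0,\dots,U\}^N,\quad\mathbf y^i\in\{0,\dots,NU\}^\ell&&(i\in[c]).\end{aligned}\tag{3}$$
It has $\Delta=p$ and $c(N+\ell)\le mp^d$ variables. It has $c\ell\le m$ constraints, and we add zero rows to reach $m$.

Define
$$\Lambda=\{\mathbf x\in\mathbb Z^N:A\mathbf x\equiv\mathbf 0\pmod p\},\qquad K=\Lambda\cap[0,U]^N.$$
The *lift* of a real vector $(\mathbf x^1,\dots,\mathbf x^c)$ is obtained by appending $\mathbf y^i=A\mathbf x^i/p$ for each $i$. Lifting is linear, and the bounds on $\mathbf x^i$ imply those on $\mathbf y^i$. Since $\Gamma$ is nonsingular, the feasible set $X$ of (3) is the lift of $K^c$.

**Claim 6.** *An integer vector with $A\mathbf x^i\not\equiv\mathbf 0\pmod p$ for every $i\in[c]$ is not $\varepsilon$-feasible.*

*Proof.* Let $\mathbf r^i=A\mathbf x^i-p\mathbf y^i$. Modulo $p$, this is a nonzero vector of $C$. In case (a), the violation is therefore at least $1>\varepsilon p$. In case (b), we have $\|\mathbf r^i\|_2^2>\ell/10$, and so
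$$\sum_{h=1}^c\Big\|\sum_{i=1}^c\Gamma_{hi}\mathbf r^i\Big\|_2^2=c\sum_{i=1}^c\|\mathbf r^i\|_2^2>\frac{c^2\ell}{10}.$$
Thus one of the $c\ell$ constraints is violated by more than $\sqrt{c/10}\ge2\varepsilon=\varepsilon\Delta$. ∎

Now fix an $\varepsilon$-accurate relaxation $R$, given by $Q,W,Y$, with $k\le p^{d/2-1}/3$. We must show that $M\ge2^\nu$, where $\nu=p^{d-1}-1$.

**Step 2: Find a direction that the aggregates do not detect.**

Fix a copy $i$. Let $\mathbf f_j\in\mathbb R^k$ be the image under $W$ of the lift of the unit vector for $x^i_j$. Choose $\boldsymbol\theta\in\mathbb F_p^\ell$ uniformly at random, and put
$$B=\{j\in[N]:\boldsymbol\theta\cdot\mathbf a_j\equiv0\pmod p\}.$$
Any two of the $\mathbf a_j$ are linearly independent over $\mathbb F_p$. So the events $j\in B$ are pairwise independent, each with probability $\rho=1/p$. Moreover, $8k^2\le p^{d-2}\le\rho N$. Lemma 5 therefore gives $\boldsymbol\theta$, $B$, $j_0$ and $\mathbf g$. These may depend on $i$, which we omit from the notation.

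Since $j_0\notin B$, the equation $\boldsymbol\theta\cdot\mathbf a=0$ defines a hyperplane of $C$, and the columns indexed by $B$ span it. Hence exactly $(p^d-p^{d-1})/(p-1)=p^{d-1}$ indices lie outside $B$, and
$$\text{for every } j\notin B,\text{ the columns indexed by }B\cup\{j\}\text{ span }C\text{ over }\mathbb F_p.\tag{4}$$
Fix an ordering of the $\nu$ indices in $E=[N]\setminus(B\cup\{j_0\})$.

**Step 3: Obtain $2^\nu$ points that $Q$ must exclude.**

Let $\omega\in\{0,U\}^\nu$. By (4), some $\bar{\mathbf x}\in\Lambda$ equals $\omega$ on $E$. Adding a multiple of $p$ to a coordinate preserves membership in $\Lambda$. So we may assume that
$$\bar x_j\in[2p,3p)\ \text{ for }j\in B,\qquad\bar x_{j_0}\in\{1,\dots,p-1\}\cup\{5p\}.$$
In particular, $\bar{\mathbf x}\in K$.

Put $\sigma=1$ if $\bar x_{j_0}=5p$, and $\sigma=-\bar x_{j_0}$ otherwise. Then $1\le|\sigma|\le p-1$. The vector $\mathbf x^i(\omega)=\bar{\mathbf x}+\sigma\mathbf g$ has three properties:

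1. It equals $\omega$ on $E$, and its coordinate $j_0$ is $0$ or $U$.
2. Its coordinates in $B$ lie in $[p,U-p]$.
3. Every integer vector $\mathbf x'$ that agrees with it outside $B$ satisfies $\boldsymbol\theta\cdot A\mathbf x'\equiv\sigma\,\boldsymbol\theta\cdot\mathbf a_{j_0}\not\equiv0\pmod p$.

Carry out this construction in every copy with the same $\omega$. Let $\hat{\mathbf x}(\omega)$ be the lift of $(\mathbf x^1(\omega),\dots,\mathbf x^c(\omega))$. By the choice of the vectors $\mathbf g$, it has the same image under $W$ as a point of $X$. Since $X\subseteq R$, we get $W\hat{\mathbf x}(\omega)\in Y$.

Define an objective $\mathbf w$ as follows. In each copy $i$, a variable $x^i_j$ with $j\notin B$ has coefficient $+1$ if $x^i_j(\omega)=0$ and $-1$ if $x^i_j(\omega)=U$. All other coefficients are zero.

An integer vector within the bounds whose value is at most $\mathbf w\hat{\mathbf x}(\omega)$ must agree with $\hat{\mathbf x}(\omega)$ on all these variables. By property 3 and Claim 6, it is not $\varepsilon$-feasible. Accuracy therefore implies $\hat{\mathbf x}(\omega)\notin R$, and so $\hat{\mathbf x}(\omega)\notin Q$.

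**Step 4: Show that each inequality excludes at most one point.**

**Claim 7.** *If $\omega\ne\omega'$, then $(\hat{\mathbf x}(\omega)+\hat{\mathbf x}(\omega'))/2\in\operatorname{conv}X$.*

*Proof.* Lifting is linear and $\operatorname{conv}(K^c)=(\operatorname{conv}K)^c$. So it suffices to show, for each $i$, that $\boldsymbol\mu=(\mathbf x^i(\omega)+\mathbf x^i(\omega'))/2$ lies in $\operatorname{conv}K$.

Let $J$ consist of $B$ and the indices at which the two vectors differ. By properties 1 and 2, we have $\mu_j\in[p,U-p]$ for $j\in J$ and $\mu_j\in\{0,U\}$ otherwise. Since $\omega\ne\omega'$, the set $J$ contains an index outside $B$. By (4), some $\mathbf x'\in\Lambda$ agrees with $\boldsymbol\mu$ outside $J$.

The grid $\mathbf x'+p\mathbb Z^J$ is contained in $\Lambda$, and $\boldsymbol\mu$ lies in one of its cubes. The vertices of this cube differ from $\boldsymbol\mu$ only on $J$, and by at most $p$ in each coordinate. Hence they all belong to $K$. ∎

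Each of the $2^\nu$ points $\hat{\mathbf x}(\omega)$ violates an inequality of $Q$. If two of them violated the same inequality, so would their midpoint. This is impossible by Claim 7, because $\operatorname{conv}X\subseteq Q$. Thus $M\ge2^\nu$, which proves Theorem 1. ∎

**Remark.** The proof extends in two ways.

First, allowing a multiplicative loss in the objective does not help. After adding a constant, the objective in Step 3 is nonnegative on the box. It has value $0$ at $\hat{\mathbf x}(\omega)$ and at least $1$ at every $\varepsilon$-feasible point.

Second, $Q$ may be the projection of a polyhedron with $M$ inequalities and $a$ additional continuous variables. Each extreme ray of the projection cone is determined by its support, which has size at most $a+1$. So $M^{a+1}$ inequalities suffice to describe $Q$. Theorems 1 and 2 then hold with $M^{a+1}$ in place of $M$, provided that the aggregates do not involve the additional variables.

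## 3 Lower bounds for block programs - Proof of Theorem 2

Let $L=\tau-1$.

**Step 1: Construct the system.**

Write $a\in\{0,\dots,L\}$ in base $q$ as $a=\sum_{j=0}^{r-1}a_jq^j$, and set $a_r=0$. Its modular Gray code is given by
$$\gamma_j(a)=(a_j-a_{j+1})\bmod q\qquad(0\le j<r).$$
This code determines $a$. When $a$ is increased by one modulo $\tau$, there is an index $j$ such that $a_0,\dots,a_j$ each increase by one modulo $q$ and the other digits stay fixed. So $\gamma_j$ increases by one modulo $q$, and the rest of the code is unchanged.

Define
$$\mathbf v_a=\big(a_j,\ \gamma_j(a),\ \gamma_j(a)^2\big)_{0\le j<r}\in\mathbb Z^{3r},\qquad\mathcal P=\{\mathbf v_0,\dots,\mathbf v_L\}.$$
The largest entry is $\kappa=(q-1)^2$. Let $D$ be the row with entry $q^j$ at the coordinate $a_j$ and zeros elsewhere. Then $D\mathbf v_a=a$ and $\Delta=q^{r-1}\le\tau/2$.

**Claim 8.** *Each of the sets $\{\mathbf v_a\}$, $\{\mathbf v_a,\mathbf v_{a+1}\}$ with $a<L$, and $\{\mathbf v_0,\mathbf v_L\}$ is the set of minimizers over $\mathcal P$ of a linear function with integer coefficients.*

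*Proof.* On $\mathcal P$, a sum of integer quadratic polynomials in the individual $\gamma_j$ equals an integer linear function plus a constant. The polynomials
$$(\gamma-e)^2,\qquad(\gamma-e)(\gamma-e-1),\qquad\gamma(q-1-\gamma)$$
are nonnegative on $\{0,\dots,q-1\}$ for integer $e$. Their zero sets are $\{e\}$, $\{e,e+1\}$ and $\{0,q-1\}$, respectively.

Use the first polynomial for each code coordinate that is constant on the given set. Use the second or third for the one coordinate that changes, if there is one. The sum vanishes exactly on the given set. ∎

All blocks use $\mathcal P$ and $D$. There are $L$ *active* blocks, each with one *partner* block. There are also $\nu$ *switches*, each consisting of two halves of $2L$ blocks. This makes $2L+4L\nu\le6\tau\nu$ blocks. The right-hand side is $b=L^2+2L\nu$.

The following selections are feasible. Each active block takes some $\mathbf v_a$, and its partner takes $\mathbf v_{L-a}$. In each switch, one half takes $\mathbf v_1$ and the other half takes $\mathbf v_0$.

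Fix an $\varepsilon$-accurate relaxation with $k<\tau/2-2$. Then
$$L-(k+1)>\tau/2\ge\varepsilon\Delta.\tag{5}$$

**Step 2: Balance a long edge by short edges.**

Let $\mathbf e_{i,a}$ be the unit vector for $z_{i,\mathbf v_a}$, and put $\mathbf f(i,a)=(W\mathbf e_{i,a},\,a)\in\mathbb R^{k+1}$. The *steps* of block $i$ are the vectors $\mathbf f(i,a+1)-\mathbf f(i,a)$ for $0\le a<L$.

Choose a maximal linearly independent family of steps that belong to distinct active blocks. Let $J$ be the set of these blocks. Then $|J|\le k+1<L$, so some active block $i_0$ is not in $J$. By maximality, every step of $i_0$ lies in the span of the chosen steps. So does their sum, which is $\mathbf f(i_0,L)-\mathbf f(i_0,0)$.

Orient each chosen step according to the sign of its coefficient, and scale the resulting relation. This gives
$$\sum_{i\in J\cup\{i_0\}}\eta_i\big(\mathbf f(i,\beta_i)-\mathbf f(i,\alpha_i)\big)=\mathbf 0,\tag{6}$$
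where $0\le\eta_i\le1$, $\eta_{i_0}>0$, $(\alpha_{i_0},\beta_{i_0})=(0,L)$, and $|\beta_i-\alpha_i|=1$ for $i\in J$. For the other active blocks set $\alpha_i=\beta_i=\eta_i=0$.

**Step 3: Obtain $2^\nu$ points that $Q$ must exclude.**

For $\omega\in\{0,1\}^\nu$, define a feasible selection $\bar{\mathbf z}(\omega)$. Active block $i$ takes $\mathbf v_{\alpha_i}$, and its partner takes $\mathbf v_{L-\alpha_i}$. The bit $\omega_h$ decides which half of switch $h$ takes $\mathbf v_1$. Put
$$\mathbf z(\omega)=\bar{\mathbf z}(\omega)+\sum_{i\text{ active}}\eta_i(\mathbf e_{i,\beta_i}-\mathbf e_{i,\alpha_i}).$$
By (6), we have $W\mathbf z(\omega)=W\bar{\mathbf z}(\omega)\in Y$.

Apply Claim 8 to $\{\mathbf v_{\alpha_i},\mathbf v_{\beta_i}\}$ in each active block, and to the vector selected by $\bar{\mathbf z}(\omega)$ in every other block. Let $\mathbf w'$ be the sum of these linear functions, and let $\mu$ be its minimum over all selections. Define
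$$\mathbf w\mathbf x=(L+1)\,\mathbf w'\mathbf x-D\mathbf x^{i_0}.$$
The value of $\mathbf z(\omega)$ is $(L+1)\mu-\eta_{i_0}L<(L+1)\mu$.

A selection that does not minimize $\mathbf w'$ has value at least $(L+1)(\mu+1)-L>(L+1)\mu$. Hence a selection at least as good as $\mathbf z(\omega)$ must minimize $\mathbf w'$ and take $\mathbf v_L$ in block $i_0$. Compared with $\bar{\mathbf z}(\omega)$, this adds $L$ to the left-hand side of the constraint. Each block in $J$ removes at most $1$, and the other blocks are unchanged. By (5), the violation exceeds $\varepsilon\Delta$.

Accuracy now implies $\mathbf z(\omega)\notin Q$.

**Step 4: Show that each inequality excludes at most one point.**

Let $\omega\ne\omega'$, and fix a switch $h$ on which they differ. We construct a random feasible selection whose mean is $(\mathbf z(\omega)+\mathbf z(\omega'))/2$.

Each active block $i$ takes $\mathbf v_{\beta_i}$ with probability $\eta_i$ and $\mathbf v_{\alpha_i}$ otherwise. Its partner takes $\mathbf v_{L-\alpha_i}$. Write the total contribution of these blocks as $L^2+\delta$. Then $\delta$ is an integer with $|\delta|\le L+|J|\le2L$. The last coordinate of (6) gives $\mathbb E\delta=0$.

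In switch $h$, a uniformly random set of $2L-\delta$ of the $4L$ blocks takes $\mathbf v_1$, and the rest take $\mathbf v_0$. Each of these blocks thus takes $\mathbf v_1$ with probability $1/2$. The other switches follow $\omega$ or $\omega'$ according to a fair coin.

Every outcome is feasible, and the mean is the required midpoint. So the midpoint lies in $Q$, and no inequality of $Q$ is violated by both $\mathbf z(\omega)$ and $\mathbf z(\omega')$. Hence $M\ge2^\nu$. ∎

## 4 Few aggregates for multiplicative violation - Proof of Theorem 3

After the deletion in the statement, a row with right-hand side zero is satisfied by every selection. Remove these rows, and scale the others so that $\mathbf b=\mathbf 1$. We may assume that a row remains, and we continue to write $s$ for the number of rows. Every choice $(i,\mathbf v)$ now has a contribution $D^i\mathbf v\in[0,1]^s$.

**Step 1: Define the aggregates.**

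Set
$$\psi=\frac{\varepsilon}{4s},\qquad K=\lceil s/\psi\rceil,\qquad T=\lceil2K/\varepsilon\rceil.$$
Call a choice *large* if $\|D^i\mathbf v\|_\infty>\psi$, and *small* otherwise. The *type* of a large choice is $\lfloor T\,D^i\mathbf v\rfloor\in\{0,\dots,T\}^s$.

For $\mathbf z\in Q$, let $y_{\mathbf c}$ be the sum of the variables of type $\mathbf c$. Summing the $s$ linking constraints gives $\sum_{\mathbf c}y_{\mathbf c}\le K$.

Choose a prime $p$ with $\max\{T,2Ks\}<p\le2\max\{T,2Ks\}$. Regard a type $\mathbf c$ as the coefficient vector of a polynomial $\mathbf c(\cdot)$ over $\mathbb F_p$ of degree less than $s$. The aggregates are
$$S_{\alpha,\beta}=\sum_{\mathbf c:\ \mathbf c(\alpha)=\beta}y_{\mathbf c}\qquad(\alpha\in[2Ks],\ \beta\in\mathbb F_p).$$
They have $0/1$ coefficients in $\mathbf z$, and their number is $2Ksp=O(s^6/\varepsilon^3)$.

**Step 2: Show that every type count is integral.**

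Suppose that all aggregates are integral, and let $y_{\mathbf c}>0$. Then $S_{\alpha,\mathbf c(\alpha)}\ge1$ for every $\alpha$. The polynomials of two distinct types agree in at most $s-1$ points, so
$$2Ks\le\sum_{\alpha}S_{\alpha,\mathbf c(\alpha)}\le2Ks\,y_{\mathbf c}+(s-1)K.$$
Thus $y_{\mathbf c}>1/2$. It follows that fewer than $2K$ types have a positive count.

The other types with positive count agree with $\mathbf c$ at fewer than $2Ks$ values of $\alpha$ in total. For any remaining $\alpha$, we get $y_{\mathbf c}=S_{\alpha,\mathbf c(\alpha)}\in\mathbb Z$.

**Step 3: Round the fractional variables.**

Fix these integral counts. Let $Z_0$ be the polytope of nonnegative vectors whose sum is $1$ in every block and $y_{\mathbf c}$ on every type $\mathbf c$. Each variable occurs in one block equation and in at most one type equation. So the system is totally unimodular, and the vertices of $Z_0$ are selections.

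Let $Z$ be the intersection of $Z_0$ with the $s$ linking equations. Since $\mathbf z\in Z$, it suffices to treat a vertex $\mathbf z^*$ of $Z$.

Suppose that $\mathbf z^*$ has $e$ fractional variables, of which $e_0$ belong to small choices. Let $h$ be the number of block and type equations that contain a fractional variable. The columns of the fractional variables are linearly independent, so $e\le h+s$. Each of the $h$ equations has an integral right-hand side and therefore contains at least two fractional variables. Counting occurrences gives $2h\le2e-e_0$. Hence $e_0\le2s$.

Write $\mathbf z^*$ as a convex combination of selections in $Z_0$, with positive weights. Each of these selections agrees with $\mathbf z^*$ on every coordinate where $\mathbf z^*$ is $0$ or $1$. So in each row, the contribution of the small choices changes by at most $2s\psi=\varepsilon/2$.

For every point of $Z_0$, the contribution of the large choices lies in
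$$\frac1T\sum_{\mathbf c}y_{\mathbf c}\,\mathbf c+[0,K/T]^s.$$
It therefore changes by at most $K/T\le\varepsilon/2$ in each row. The total error is at most $\varepsilon$, which proves Theorem 3. ∎

## 5 Conclusion

We have bounded the number of aggregates needed for resource augmentation when the relaxation is independent of the objective. For additive violation with $m\ge5$ and $0<\varepsilon\le1/m$, the worst-case number is $(1/\varepsilon)^{\Theta(m)}$, unless doubly exponentially many inequalities are used. For block programs with polynomially many inequalities, an exponential dependence on the block dimension is unavoidable. For nonnegative linking constraints with multiplicative violation, polynomially many aggregates suffice.

Two gaps remain. For fixed $m$ and arbitrary coefficients, the optimal exponent of $1/\varepsilon$ lies between $m/2-1$ and $m$. Integer matrices with entries of size $O(1/\varepsilon)$ cannot raise the lower bound above $m/2$. For blocks with $\tau$ choices, our lower bound is linear in $\tau$, whereas the construction of [2] is exponential in $\tau$. We also do not know whether the lower bounds persist when a few auxiliary integer variables may occur in all $M$ inequalities.
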